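\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{\Large\bf Sharp Law of the Iterated Logarithm and Model Selection Consistency for GLMs with Slowly Mixing Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much dependence likelihood based model selection can tolerate in generalized linear models. The responses need not be stationary, and their $\rho$-mixing coefficients are bounded by a given sequence $r(k)$. We show that the largest factor $M(n)$ by which such dependence can inflate the variance of a sum satisfies $\log M(n)=(2/\pi+o(1))\sum_{k\le n}k^{-1}\arcsin r(k)+O(1)$. This identifies the best constant in the exponent of Ibragimov's variance inequality. If $r(k)$ decays like any power of $1/\log k$, or faster, the maximum likelihood estimator computed under working independence converges almost surely at the rate $\sqrt{n^{-1}M(n)\log\log n}$. This rate is attained in every model, and in the probit and linear models no estimator improves on it. We then give a necessary and sufficient condition for a penalty to be strongly consistent. In particular, BIC is strongly consistent when $\limsup_k\rho(k)\log k<\pi/2$, and can fail almost surely at $\pi/2$. Without any mixing rate, the penalty $n^\lambda$ works throughout the class if and only if $\lim_k r(k)<\sin(\pi\lambda/2)$.
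\end{abstract}

\section{INTRODUCTION}

The generalized linear models (GLMs) of \cite{Nelder1972} are often fitted to responses collected over time. The analyst then specifies the marginal distributions, maximizes the likelihood as if the responses were independent, and chooses covariates by a criterion such as BIC \citep{Schwarz1978}. This paper asks how strong the neglected dependence may be.

Strong consistency of a selection criterion is governed by the law of the iterated logarithm (LIL). This connection was used by \cite{Hannan1979} for autoregressions, by \cite{Rao1989} for linear models and by \cite{Qian2006} for binomial regression. \cite{Sin1996} gave sufficient conditions for dependent data and misspecified models, and \cite{Mendes2026} recently proved consistency in probability for non-identifiable models under dependence. Our starting point is the work of \cite{Yang2019} on GLMs with general links. For independent, $m$-dependent or geometrically $\rho$-mixing responses, they give the rate $\sqrt{n^{-1}\log\log n}$ and conclude that penalties of order between $\log\log n$ and $n$ are strongly consistent. None of these results locates the amount of dependence at which a criterion breaks down.

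To locate it, one must know how fast the variance of a $\rho$-mixing sum can grow. \cite{Ibragimov1975} showed that the growth is at most linear if $\sum_j\rho(2^j)<\infty$. For slower rates, the doubling argument bounds the variance of a stationary sum by a constant times
\begin{equation}\label{old}
n\exp\Big\{(1+\epsilon)\sum_{j\le\log_2n}\rho(2^j)\Big\},
\end{equation}
see \cite{Peligrad1987}. \cite{Matsui2026} removes $\epsilon$ at the price of a slight change of the lags. Related bounds for nonstationary sequences and higher moments are in \cite{Utev1990} and \cite{Shao1995}. \cite{Shao1993} proved strong invariance principles for stationary sequences with logarithmic mixing rates. When $\sum_j\rho(2^j)=\infty$, the constant in the exponent of \eqref{old} decides the order of magnitude, and we shall see that it is not the right one. Moreover, the score of a regression model is in general not a stationary sum.

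Suppose that $\rho(k)\le r(k)$, and put
\begin{equation}\label{Lambda}
\Lambda(n)=\exp\Big\{\frac2\pi\sum_{k=1}^n\frac{\arcsin r(k)}{k}\Big\}.
\end{equation}
We prove that $\Lambda(n)$ describes the worst variance inflation $M(n)$. This always holds up to an arbitrarily small power of $\Lambda(n)$, and it holds up to constants if $r(k)=O((\log k)^{-\kappa})$ with $\kappa>1/2$. Thus, for $\rho(k)\to0$, the constant $1$ in \eqref{old} can be replaced by $(2\log2)/\pi\approx0.44$ and by nothing smaller. For every $\kappa>0$ we obtain
\[
\|\hat\beta-\beta_0\|=O\big(\sqrt{n^{-1}M(n)\log\log n}\big)\qquad a.s.,
\]
a matching lower bound, and a series test which characterizes the strongly consistent penalties. The critical mixing rate for BIC is $(\pi/2)/\log k$, whatever the response family, the link and the admissible design.

Several ideas in the proofs are classical. The bound at a single scale uses the duality argument of \cite{Helson1960}, and the form of our extremal spectral density follows \cite{Helson1967}. Power bounds at a fixed angle are also familiar from the theory of bases \citep{Gurarii1971}. Our moment bound refines the doubling method of the papers cited above, and one lower bound adapts the change of measure of \cite{Farrell1964}. The main new steps are to combine the scales without losing the constant, and to obtain Gaussian moment growth up to order $\log\log n$ from a logarithmic mixing rate.

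Section 2 describes the model. Section 3 contains the conditions and the main results. Section 4 evaluates them for particular mixing rates, and Section 5 discusses what remains open. All proofs are in the APPENDIX.

\section{GENERALIZED LINEAR MODELS}

Let $x_1,x_2,\ldots\in\mathbb R^p$ be non-random, with $p$ fixed. The response $y_i$ has the marginal distribution
\begin{equation}\label{glm}
dF_i(y)=\exp\{y\theta_i-b(\theta_i)\}\,d\mu(y),\qquad \theta_i=u(x_i^\top\beta_0),
\end{equation}
where $\mu$ is not concentrated at one point. Then $Ey_i=\dot b(\theta_i)$ and $\Var y_i=\ddot b(\theta_i)$. We write $\varepsilon_i=y_i-\dot b(\theta_i)$. The link is natural if $u$ is the identity. The probit model has $u=\log\{\Phi/(1-\Phi)\}$, where $\Phi$ is the standard normal distribution function. Negative binomial regression with known size $\vartheta$ has $u(s)=s-\log(\vartheta+e^s)$.

\subsection{Examples of Dependent Responses}

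Model \eqref{glm} leaves the joint law free. Let $\{Z_i\}$ be a Gaussian sequence with standard normal marginals, and let $Q_i=F_i^{-1}\circ\Phi$. For any non-random signs $\sigma_i$, the responses
\begin{equation}\label{copula}
y_i=Q_i(\sigma_iZ_i)
\end{equation}
satisfy \eqref{glm}. Two familiar cases are the probit model with correlated latent errors and the normal linear model,
\begin{equation}\label{latent}
y_i=1\{x_i^\top\beta_0+Z_i>0\}\qquad\text{and}\qquad y_i=x_i^\top\beta_0+Z_i .
\end{equation}
Our lower bounds use responses of this form. The upper bounds assume no such structure.

\subsection{Weighted Scores}

For non-random weights $w_i\ge0$, the working log-likelihood is
\[
l_n(\beta)=\sum_{i=1}^nw_i\big[y_iu(x_i^\top\beta)-b(u(x_i^\top\beta))\big].
\]
Its gradient and its expected negative Hessian at $\beta_0$ are
\[
S_n=\sum_{i=1}^nw_i\dot u(x_i^\top\beta_0)\varepsilon_ix_i,\qquad
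I_n=\sum_{i=1}^nw_i\dot u^2(x_i^\top\beta_0)\ddot b(\theta_i)x_ix_i^\top .
\]

\section{MODEL SELECTION CONSISTENCY}

\subsection{Preliminaries and Notations}

A model is a set $\alpha\subset\{1,\ldots,p\}$, possibly empty, with $p_\alpha$ elements. It is \emph{correct} if it contains $\alpha_0=\{j:\beta_{0j}\ne0\}$, and \emph{wrong} otherwise. Given a parameter set $\cB$, let $\hat\beta(\alpha)$ maximize $l_n$ over those $\beta\in\cB$ which vanish outside $\alpha$. Models with no such $\beta$ are discarded. A \emph{penalty} is a positive nondecreasing sequence $C_n=o(n)$, and the selected model is
\[
\hat\alpha_n\in\arg\min_\alpha\big\{-l_n(\hat\beta(\alpha))+p_\alpha C_n\big\}.
\]
BIC has $C_n=\frac12\log n$ for $n\ge2$. The penalty is \emph{strongly consistent} if almost surely $\hat\alpha_n=\alpha_0$ for all large $n$.

The mixing coefficient $\rho(k)$ of a sequence $\{\xi_i\}$ is the supremum of $|\operatorname{Corr}(U,V)|$ over all $j$ and all square integrable functions $U$ of $(\xi_i)_{i\le j}$ and $V$ of $(\xi_i)_{i\ge j+k}$. Given a sequence $r$, let $\cP(r)$ be the set of joint laws of $\{y_i\}$ which have the marginals \eqref{glm} and satisfy, for some integer $m\ge0$,
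\begin{equation}\label{class}
\rho(k+m)\le r(k)\qquad\text{for all }k\ge1 .
\end{equation}
This holds if the responses are $m$-dependent, and also if $r$ is nonincreasing and $\rho(k)\le r(k)$ for large $k$. The worst variance inflation is
\begin{equation}\label{M}
M(n)=\sup\frac{\Var(\xi_1+\cdots+\xi_n)}{\Var\xi_1+\cdots+\Var\xi_n},
\end{equation}
where the supremum is over all square integrable real sequences with $\rho(k)\le r(k)$ for every $k$. Clearly $M$ is nondecreasing and $1\le M(n)\le n$.

The letters $c$ and $A$ denote positive constants which do not depend on $n$ and may change from line to line. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le A$.

\subsection{Regularity Conditions}

\begin{itemize}
\item (H.1): The sequences $\{x_i\}$ and $\{w_i\}$ are bounded, and the smallest eigenvalue of $\sum_{i\le n}w_ix_ix_i^\top$ is at least $cn$ for large $n$.
\item (H.2): The set $\cB$ is compact and convex, with $\beta_0$ in its interior. All $x_i^\top\beta$ with $\beta\in\cB$ lie in a compact interval on which $u$ is three times continuously differentiable, $\dot u>0$, and $u$ takes values in the interior of the natural parameter space.
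\item (H.3): The sequence $r(k)\in[0,1]$ is nonincreasing, and $r_\infty=\lim_kr(k)<1$.
\item (H.4): $r(k)=O((\log k)^{-\kappa})$ for some $\kappa>0$.
\end{itemize}

Conditions (H.1) and (H.2) are of the same kind as the design and smoothness conditions of \cite{Yang2019}. Condition (H.4) replaces their geometric rate, and it is dropped in Section 3.4.

\begin{remark}\label{rem1}
By (H.2), the variances of the $y_i$ are bounded away from zero and their moments of each order are bounded. Our upper bounds use only $Ey_i=\dot b(\theta_i)$ and $\sup_iE|\varepsilon_i|^{2+\eta}<\infty$ for some $\eta>0$. They therefore also apply to quasi-likelihood estimation.
\end{remark}

\subsection{Slowly Mixing Observations}

The first theorem evaluates \eqref{M} in terms of \eqref{Lambda}.

\begin{theorem}[Variance inflation]\label{t1}
Assume (H.3). For every $\epsilon>0$ and all $n$,
\[
c\,\Lambda(n)\le M(n)\le A_\epsilon\,\Lambda(n)^{1+\epsilon}.
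\]
If (H.4) holds with $\kappa>1/2$, then $M(n)\asymp\Lambda(n)$. Under (H.3) alone, there is a stationary Gaussian sequence with unit variances and $\rho(k)\le r(k)$ for all $k$, such that $\Var(Z_1+\cdots+Z_n)\ge cn\Lambda(n)$ for all $n$.
\end{theorem}

The same function controls the almost sure behavior of the estimator.

\begin{theorem}[Law of the Iterated Logarithm]\label{t2}
Assume (H.1)--(H.4). For every law in $\cP(r)$ and every correct model $\alpha$,
\[
\limsup_{n\to\infty}\frac{\|\hat\beta(\alpha)-\beta_0\|}{\sqrt{n^{-1}M(n)\log\log n}}<\infty\qquad a.s.,
\]
and $0\le l_n(\hat\beta(\alpha))-l_n(\beta_0)=O(M(n)\log\log n)$ a.s.
\end{theorem}

The next theorem shows that the normalization is exact. Its second part shows that the loss is not caused by using a working likelihood.

\begin{theorem}\label{t3}
Assume (H.1)--(H.3), and let $B>0$.

(i) For every nonempty correct model $\alpha$, there is a law in $\cP(r)$ under which the upper limit in Theorem \ref{t2} is at least $B$ a.s.

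(ii) Suppose that $x_{i1}=1$ for all $i$. There is a Gaussian sequence $\{Z_i\}$ satisfying \eqref{class} for which the following holds in both models \eqref{latent}. For any estimators $T_n=T_n(y_1,\ldots,y_n)$, which may use the law of $\{Z_i\}$ and the values $\beta_{02},\ldots,\beta_{0p}$,
\[
\limsup_{n\to\infty}\frac{|T_n-\beta_{01}|}{\sqrt{n^{-1}M(n)\log\log n}}\ge B\qquad a.s.
\]
for Lebesgue almost every $\beta_{01}\in\mathbb R$.
\end{theorem}

We can now characterize the strongly consistent penalties. We assume $p_{\alpha_0}<p$, since otherwise overfitting is impossible.

\begin{theorem}\label{t4}
Assume (H.1)--(H.4) and $p_{\alpha_0}<p$. A penalty $C_n$ is strongly consistent under every law in $\cP(r)$ if and only if
\begin{equation}\label{test}
\sum_{j=1}^\infty\exp\Big\{-\epsilon\,\frac{C_{2^j}}{M(2^j)}\Big\}<\infty\qquad\text{for every }\epsilon>0 .
\end{equation}
If \eqref{test} fails, there is a law in $\cP(r)$ under which almost surely $\hat\alpha_n\supsetneq\alpha_0$ infinitely often. This last assertion does not require (H.4).
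\end{theorem}

\begin{corollary}\label{cor}
Assume (H.1), (H.2) and $p_{\alpha_0}<p$.

(i) BIC is strongly consistent whenever $\limsup_k\rho(k)\log k<\pi/2$. There is a joint law of the responses with $\limsup_k\rho(k)\log k\le\pi/2$ under which BIC almost surely overfits infinitely often.

(ii) Let $r$ satisfy (H.3). All penalties with $C_n/\log\log n\to\infty$ are strongly consistent throughout $\cP(r)$ if and only if $\sum_kr(k)/k<\infty$.
\end{corollary}

Part (ii) gives the exact range of mixing rates for which the penalty rule of \cite{Yang2019} is valid.

\begin{remark}
The lower bounds are not an effect of nonstationarity. If $\kappa>1/2$, they are attained by \eqref{copula} with a stationary sequence $\{Z_i\}$. If also $p=1$ and $x_i=w_i=1$, all signs are positive and the responses are strictly stationary.
\end{remark}

\subsection{Observations without a Mixing Rate}

Finally we assume only that some mixing coefficient is smaller than one. This allows long memory.

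\begin{theorem}\label{t5}
Assume (H.1)--(H.3). For every law in $\cP(r)$ and every nonempty correct model $\alpha$,
\[
\limsup_{n\to\infty}\frac{\log\|\hat\beta(\alpha)-\beta_0\|}{\log n}\le-\frac{\arccos r_\infty}{\pi}\qquad a.s.,
\]
with equality for some law in $\cP(r)$. If $p_{\alpha_0}<p$ and $0<\lambda<1$, the penalty $C_n=n^\lambda$ is strongly consistent throughout $\cP(r)$ if and only if $r_\infty<\sin(\pi\lambda/2)$.
\end{theorem}

\section{EXAMPLES}

Table \ref{tab} evaluates the results for several mixing rates. The first four rows follow from Theorem \ref{t1} and $\arcsin s=s+O(s^3)$. The last row also uses Lemma \ref{l1}. In the first four rows, every penalty of larger order than $M(n)\log\log n$ is strongly consistent, and no constant multiple of $M(n)\log\log n$ works throughout the class.

\begin{table}[!htbp]
\centering
\caption{Worst variance inflation and strong consistency of BIC ($a>0$).}\label{tab}
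\begin{tabular}{lll}
\toprule
$r(k)$ for large $k$ & Order of $M(n)$ & BIC on $\cP(r)$\\
\midrule
$\sum_kr(k)/k<\infty$ & $1$ & consistent\\
$a/(\log k\,\log\log k)$ & $(\log\log n)^{2a/\pi}$ & consistent\\
$a/\log k$ & $(\log n)^{2a/\pi}$ & consistent iff $a<\pi/2$\\
$a/(\log k)^\kappa$, $\ \frac12<\kappa<1$ & $\exp\{\frac{2a}{\pi(1-\kappa)}(\log n)^{1-\kappa}\}$ & not consistent\\
$s\in(0,1)$ & $n^{(2/\pi)\arcsin s}$ & not consistent\\
\bottomrule
\end{tabular}
\end{table}

In the third row, \eqref{old} gives the exponent $a/\log2\approx1.44a$, whereas the true exponent is $2a/\pi\approx0.64a$. An argument based on \eqref{old} could therefore justify BIC only for $a<\log2$. In the last row, the penalty $\sqrt n$ works exactly when $s<1/\sqrt2$.

\section{DISCUSSION}

One function of the mixing coefficients determines the worst variance of the score, the almost sure rate of estimation and the admissible penalties. The response family and the link affect only the constants.

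Two questions remain. For $\kappa\le1/2$, Theorems \ref{t2}--\ref{t4} are exact in terms of $M(n)$, but we have evaluated $M(n)$ only up to a factor $\Lambda(n)^{o(1)}$. Also, without (H.4) we obtain the exact polynomial exponents, but not the logarithmic factor in the almost sure rate.

\section{APPENDIX}
\appendix

We assume (H.3) throughout. Put $\gamma(s)=(2/\pi)\arcsin s$, so that $2s/\pi\le\gamma(s)\le s$. Fix $g_0$ with $r_*=r(g_0)<1$, and let $\gamma_*=\gamma(r_*)<1$.

We write $z=e^{\mathrm i\theta}$ for $|\theta|\le\pi$, and $\int$ for integration against $d\theta/2\pi$. The standard facts on the Hardy spaces $H^q$ used below can be found in \cite{Garnett2007}. Let $\cF(r)$ be the set of integrable $f\ge0$ such that
\begin{equation}\label{Fr}
\Big|\int z^kPQf\Big|\le r(k)\Big(\int|P|^2f\Big)^{1/2}\Big(\int|Q|^2f\Big)^{1/2}
\end{equation}
for all $k\ge1$ and all complex polynomials $P,Q$ in $z$. We use four facts.

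\medskip\noindent
(F1) For jointly Gaussian variables, the maximal correlation is the supremum of the correlations between linear combinations \citep{Kolmogorov1960}. Hence a stationary Gaussian sequence with an even spectral density in $\cF(r)$ has $\rho(k)\le r(k)$.

\medskip\noindent
(F2) If $\xi_1,\ldots,\xi_n$ are centered and $\rho(k)\le r(k)$, then $f(\theta)=E|\sum_j\xi_jz^j|^2$ belongs to $\cF(r)$. Indeed, set $\xi_j=0$ for all other integers $j$. For $P=\sum p_iz^i$ and $Q=\sum q_iz^i$, let $U_j=\sum_ip_i\xi_{j-i}$ and $V_j=\sum_iq_i\xi_{j+k+i}$. The three integrals in \eqref{Fr} equal $\sum_jEU_jV_j$, $\sum_jE|U_j|^2$ and $\sum_jE|V_j|^2$. The bound $|EU_jV_j|\le r(k)\|U_j\|_2\|V_j\|_2$ holds for complex variables too, as one sees by rotating $U_j$ and taking real parts. Cauchy's inequality gives \eqref{Fr}. Note that $f$ is an even trigonometric polynomial of degree less than $n$, with $f(0)=\Var\sum\xi_j$ and $\int f=\sum\Var\xi_j$.

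\medskip\noindent
(F3) The set $\cF(r)$ is invariant under rotations of the circle. By Cauchy's inequality, it is therefore closed under convolution with a probability density.

\medskip\noindent
(F4) If $f(\theta)\ge V/(1+n^2\theta^2)$ a.e., then for all real $a_1,\ldots,a_n$,
\[
\Big(\sum_ja_j\Big)^2\le\frac{An}{V}\int\Big|\sum_ja_jz^j\Big|^2f .
\]
To see this, let $g_j=(1-\operatorname{dist}(j,[1,n])/n)_+$ and $\hat g=\sum_{j\in\mathbb Z}g_jz^j$. Then $\sum a_j=\sum a_jg_j$. Apply Parseval's identity and Cauchy's inequality, together with
\[
\int|\hat g|^2(1+n^2\theta^2)\le\sum_jg_j^2+\frac{\pi^2n^2}4\sum_j(g_j-g_{j-1})^2\le An .
\]

\section{Lemmas}

The first three lemmas give Theorem \ref{t1}.

\begin{lemma}\label{l1}
If $\xi_1,\ldots,\xi_K$ have $\rho(1)\le s<1$, then
\[
\Var\sum_j\xi_j\le e^{2s}\,\frac{1+s}{1-s}\Big(\frac{3K}s\Big)^{\gamma(s)}\sum_j\Var\xi_j .
\]
For $s=0$ the factor on the right is read as $1$.
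\end{lemma}

\begin{lemma}\label{l2}
Let $n\ge L\ge1$ and $g\ge g_0$ be integers, and put $s=r(g)$. Then
\begin{equation}\label{rec}
\log M(n)\le\log M(L)+\gamma(s)\log(n/L)+g/L+As\log(9/s),
\end{equation}
where $A$ depends only on $r_*$ and the last term is $0$ if $s=0$. In particular,
\begin{equation}\label{reg}
M(n)\le A(n/L)^{\gamma_*}M(L),\qquad 1\le L\le n .
\end{equation}
\end{lemma}

\begin{lemma}\label{l3}
There is an even $f\in\cF(r)$ with $\int f=1$ such that $f(\theta)\ge c\Lambda(n)/(1+n^2\theta^2)$ a.e., for every $n$.
\end{lemma}

The next two lemmas give the almost sure upper bounds.

\begin{lemma}\label{l4}
Let $\{\xi_i\}$ be centered, with bounded variances, and satisfy \eqref{class}. Put $W_n=\sum_{i\le n}\xi_i$.

(i) $\Var W_n\le AnM(n)$, and $W_n=O(\sqrt{nM(n)}\log^2n)=o(n)$ a.s.

(ii) If (H.4) holds and $\sup_iE|\xi_i|^{2+\eta}<\infty$ for some $\eta>0$, then for $N=2^j$, $j\ge1$, and all $x>0$,
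\[
P\Big(\max_{n\le N}|W_n|>x\sqrt{NM(N)}\Big)\le Ae^{-cx^2}+Aj^{-2}.
\]
\end{lemma}

Let $S_{n,\alpha}$ and $I_{n,\alpha}$ be the subvector and the submatrix indexed by $\alpha$.

\begin{lemma}\label{l5}
Assume (H.1) and (H.2). There are constants $c,A$ such that, under every law in $\cP(r)$, the following hold almost surely for large $n$. For correct $\alpha$,
\begin{gather}
c\|S_{n,\alpha}\|/n\le\|\hat\beta(\alpha)-\beta_0\|\le A\|S_{n,\alpha}\|/n,\label{est}\\
l_n(\hat\beta(\alpha))-l_n(\beta_0)=\tfrac12S_{n,\alpha}^\top I_{n,\alpha}^{-1}S_{n,\alpha}+o(\|S_n\|^2/n).\label{wilks}
\end{gather}
For wrong $\alpha$, we have $l_n(\hat\beta(\alpha))-l_n(\beta_0)\le-cn$.
\end{lemma}

The last two lemmas give the almost sure lower bounds.

\begin{lemma}\label{l6}
For every $\delta>0$ there is a Gaussian sequence $\{Z_i\}$ with standard normal marginals which satisfies \eqref{class}, and for which the covariance matrix $\Sigma_n$ of $(Z_1,\ldots,Z_n)$ is invertible and
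\[
J_n:=\mathbf 1^\top\Sigma_n^{-1}\mathbf 1\le\delta n/M(n)\qquad\text{for large }n .
\]
Here $\mathbf 1=(1,\ldots,1)^\top$. If (H.4) holds with $\kappa>1/2$, the sequence can be taken stationary.
\end{lemma}

\begin{lemma}\label{l7}
Assume (H.1) and (H.2), and let $v_n\in\mathbb R^p$ be non-random unit vectors. There are constants $c_1,A_1>0$ and a power of two $D\ge2$ with the following property, where $n_j=D^j$. For every $\delta>0$ there are $P\in\cP(r)$ and $A_\delta<\infty$ such that, whenever $0<t_j\to0$ and
\begin{equation}\label{div}
\sum_j\exp\{-2\delta n_jt_j^2/M(n_j)\}=\infty,
\end{equation}
the events $G_j=\{v_{n_j}^\top S_{n_j}\ge c_1n_jt_j,\ \|S_{n_j}\|\le A_1n_jt_j\}$ satisfy
\[
P(G_j\text{ infinitely often})\ge1-A_\delta\limsup_j\frac{M(n_j)}{n_jt_j^2}.
\]
\end{lemma}

\section{Proof of Lemmas \ref{l1} and \ref{l2}}

\begin{proof}[Proof of Lemma \ref{l1}]
We may assume that $s>0$ and that the variables are centered and not all zero. Take $f$ from (F2), which satisfies \eqref{Fr} for $k=1$ with constant $s$. By the Fej\'er--Riesz theorem, $f=|h|^2$ for a polynomial $h$ of degree less than $K$ without zeros in the open unit disc.

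We follow the argument of Helson and Szeg\H{o}. Since $h$ is outer, its polynomial multiples are dense in $H^2$. Every $F\in H^1$ is a product of two $H^2$ functions of norm $\|F\|_1^{1/2}$. Therefore \eqref{Fr} gives $|\int zF\,\bar h/h|\le s\|F\|_1$ for all $F\in H^1$. By duality there is $R\in H^\infty$ with $|\bar h/h-R|\le s$ a.e. Thus $G=Rh^2\in H^\infty$ satisfies
\[
|G-f|\le sf\qquad\text{a.e. on the circle}.
\]
On the circle, $G$ lies in the convex sector $|\arg G|\le\arcsin s$, and $(1-s)f\le\operatorname{Re}G\le|G|\le(1+s)f$. Taking Poisson integrals, we see that $G$ lies in the same sector inside the disc. As $|h|^2$ is subharmonic, we also have $\operatorname{Re}G\ge(1-s)|h|^2>0$ there.

Hence $G^{1/\gamma(s)}$ is analytic with nonnegative real part. Schwarz's lemma gives, for $0<a<1$,
\[
(1-s)|h(a)|^2\le|G(a)|\le\Big(\frac{1+a}{1-a}\Big)^{\gamma(s)}|G(0)|\le\Big(\frac{1+a}{1-a}\Big)^{\gamma(s)}(1+s)\int f .
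\]
Each zero $\zeta$ of $h$ has $|\zeta|\ge1$, so
\[
|a-\zeta|^2-a^2|1-\zeta|^2=(1-a)\{(1+a)|\zeta|^2-2a\operatorname{Re}\zeta\}\ge0 .
\]
It follows that $f(0)=|h(1)|^2\le a^{-2K}|h(a)|^2$. Choose $a=e^{-s/K}$. Then $a^{-2K}=e^{2s}$ and $(1+a)/(1-a)\le1+2K/s\le3K/s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Let $\xi_1,\ldots,\xi_n$ be as in \eqref{M}. Divide the integers periodically into blocks of length $L$ separated by gaps of length $g$. There are $L+g$ translates of this pattern. For the $d$th translate, let $X_d$ be the sum of the $\xi_i$ with $i$ in a block, and let $V_d$ be the sum of their variances.

At most $3n/L$ blocks meet $[1,n]$, and the sequence of block sums has $\rho(1)\le s$. Apply Lemma \ref{l1} to the block sums and \eqref{M} within each block. This gives
\[
\Var X_d\le H\,M(L)V_d,\qquad H=e^{2s}\,\frac{1+s}{1-s}\Big(\frac{9n}{sL}\Big)^{\gamma(s)}.
\]
Each index lies in a block for exactly $L$ translates. Thus $\sum_i\xi_i=L^{-1}\sum_dX_d$ and $\sum_dV_d=L\sum_i\Var\xi_i$. By Cauchy's inequality, $M(n)\le(1+g/L)H\,M(L)$. Taking logarithms gives \eqref{rec}, and $g=g_0$ gives \eqref{reg}.
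\end{proof}

\section{Proof of Lemma \ref{l3}}

Replacing $r$ by $\min(r,r_*)$ changes $\Lambda$ by a bounded factor, so we assume $r(1)<1$. For $l\ge0$ put
\[
\varphi_l=\arcsin r(2^l),\qquad d_l=(\varphi_l-\varphi_{l+1})/\pi,\qquad N_l=\max(1,2^{l-1}),
\]
and let $d_\infty=(\arcsin r_\infty)/\pi$. Let $h_l$ be the convolution of $(1-z)^{-d_l}$ with the Fej\'er kernel $K_l$ of degree $N_l-1$. Then $h_l$ is a real polynomial of degree less than $N_l$, and $h_l(0)=1$. Since $K_l\ge0$, it inherits the bound $|\arg h_l|\le\pi d_l/2$ in the disc.

We have $|1-e^{\mathrm i(\theta-t)}|\le(|\theta|+1/N_l)(1+N_l|t|)$. Also $\int K_l(t)\log(1+N_l|t|)\le A$, because $K_l(t)\le\min\{N_l,\pi^2/(N_lt^2)\}$. Jensen's inequality yields
\begin{equation}\label{hl}
\operatorname{Re}h_l(e^{\mathrm i\theta})\ge\cos(\pi d_l/2)\int K_l(t)|1-e^{\mathrm i(\theta-t)}|^{-d_l}\ge e^{-Ad_l}(|\theta|+1/N_l)^{-d_l}.
\end{equation}
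In particular, $h_l$ has no zeros in the closed disc. As $\log h_l(0)=0$, the $H^2$ norm of $\log h_l$ is $\sqrt2\|\arg h_l\|_2\le\pi d_l$. So $\sum_l\log h_l$ converges in $H^2$ and a.e. on the circle. The functions
\[
R_L=(1-z)^{-2d_\infty}\prod_{l\ge L}h_l^2
\]
are therefore analytic, with $R_L(0)=1$ and $|\arg R_L|\le\varphi_L<\pi/2$. Since $|R_L|\le\operatorname{Re}R_L/\cos\varphi_L$, they belong to $H^1$. Define the even function $f=|R_0|/\int|R_0|$.

\emph{The mixing bound.} Given $k\ge1$, take the smallest $L\ge0$ with $k\le2^L$. The polynomial $T=\prod_{l<L}h_l$ has degree at most $k-1$, and $|R_0|=|T|^2|R_L|$. On the circle, $z^k|T|^2$ agrees with a polynomial vanishing at the origin. Hence $\int z^kPQ|T|^2R_L=0$. The bound on $\arg R_L$ implies
\[
\big||R_L|-R_L\cos\varphi_L\big|\le|R_L|\sin\varphi_L\le r(k)|R_L| .
\]
Therefore $|\int z^kPQf|\le r(k)\int|PQ|f$, and $f\in\cF(r)$.

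\emph{The lower bound.} If $|\theta|\le\pi2^{-L}$, then $|\theta|+1/N_l\le6\cdot2^{-\min(l,L)}$. Summing the logarithms in \eqref{hl} gives
\[
\log f(\theta)\ge2\log2\Big\{Ld_\infty+\sum_{l\ge0}d_l\min(l,L)\Big\}-A
=\frac{2\log2}{\pi}\sum_{l=1}^L\varphi_l-A\ge\log\Lambda(2^L)-A .
\]
Given $n$ and $\theta$, take the largest $L$ with $2^L\le\min(n,\pi/|\theta|)$. Then
$\Lambda(n)\le n2^{-L}\Lambda(2^L)\le A(1+n^2\theta^2)\Lambda(2^L)$, which proves the lemma.\qed

\section{Proof of Theorem \ref{t1}}

Take the stationary Gaussian sequence whose spectral density is given by Lemma \ref{l3}. It has $\rho(k)\le r(k)$ by (F1). Fact (F4) with all $a_j=1$ gives $\Var\sum_{i\le n}Z_i\ge cn\Lambda(n)$. Hence $M(n)\ge c\Lambda(n)$.

For the upper bound, let $k_l=2^{l^2}$ and $s_l=r(k_l)$. For large $l$, apply \eqref{rec} with $(n,L,g)=(k_{l+2},k_{l+1},k_l)$:
\[
\log\frac{M(k_{l+2})}{M(k_{l+1})}\le(2l+3)\gamma(s_l)\log2+2^{-2l-1}+As_l\log(9/s_l).
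\]
On the other hand, the monotonicity of $r$ gives, for $l\ge2$,
\begin{equation}\label{inc}
\log\frac{\Lambda(k_l)}{\Lambda(k_{l-1})}\ge\gamma(s_l)\{(2l-1)\log2-1\}\ge c\,l\,s_l .
\end{equation}
Treating $s_l\ge l^{-3}$ and $s_l<l^{-3}$ separately shows that $s_l\log(9/s_l)\le As_l\log(l+1)+Al^{-2}$.

If $k_L\le n<k_{L+1}$, use $M(n)\le M(k_{L+1})$ and sum over $l\le L-1$. We obtain
\[
\log M(n)\le\log\Lambda(n)+A+A\sum_{l=2}^{L}s_l\log(l+1).
\]
By \eqref{inc}, the last term is at most $\epsilon\log\Lambda(n)+A_\epsilon$. If $\kappa>1/2$, it is bounded, because $s_l=O(l^{-2\kappa})$.\qed

\section{Proof of Lemma \ref{l4}}

Split the indices into residue classes modulo $m+1$. Each subsequence has $\rho(k)\le r(k)$, so it suffices to treat $m=0$.

(i) The variance bound follows from \eqref{M}. For $n\le N=2^j$, the interval $[1,n]$ is a disjoint union of dyadic intervals, with at most one of each length. Applying \eqref{M} to all dyadic intervals gives the Rademacher--Menshov bound
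\begin{equation}\label{RM}
E\max_{n\le N}W_n^2\le(j+1)^2M(N)\sum_{i\le N}\Var\xi_i .
\end{equation}
Chebyshev's inequality and the Borel--Cantelli lemma give the almost sure bound. It is $o(n)$ by \eqref{reg}.

(ii) We may assume that $E|\xi_i|^{2+\eta}\le1$, that $j$ is large and that $x\ge2$.

\emph{Step 1: truncation and blocking.} Put $L=2^{\lfloor j/100\rfloor}$, and let $\xi_i'$ be the centered version of $\xi_i1\{|\xi_i|\le L\}$. Then $\Var(\xi_i-\xi_i')\le L^{-\eta}$. By \eqref{RM},
\begin{equation}\label{trunc}
P\Big(\max_{n\le N}\Big|\sum_{i\le n}(\xi_i-\xi_i')\Big|>\sqrt{NM(N)}\Big)\le(j+1)^2L^{-\eta}\le Aj^{-2}.
\end{equation}
Cut $[1,N]$ into blocks of length $L$. We treat the $K=N/(2L)$ odd blocks, the even ones being handled in the same way. Let $U_1,\ldots,U_K$ be the sums of the $\xi_i'$ over the odd blocks, divided by $\sqrt{LM(N)}$. They are centered, $|U_l|\le2L^{3/2}$, and any sum of $k$ of them has variance at most $k$. Their coefficient $\rho(1)$ is at most $s=r(L)\le Aj^{-\kappa}$.

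Let $q_*$ be the largest even integer not exceeding $(\kappa/3)\log j$. Fix an even $q$ with $4\le q\le q_*$. Then $s^{2/q}\le0.01$.

\emph{Step 2: a recursion for the moments.} At level $h$, partition $U_1,\ldots,U_K$ into consecutive groups of size $2^h$. Let $a_k(h)$ be the maximum of $EX^{2k}/(2k)!$, where $X$ is $2^{-h/2}$ times a group sum. Then $a_1(h)\le1$.

Let $X,Y$ be the normalized sums of two adjacent groups. The operator $V\mapsto E(V|X)-EV$, acting on functions of $Y$, has norm at most $s$ in $L^2$ and at most $2$ in $L^1$ and $L^\infty$. As in \cite{Bradley1985}, the Riesz--Thorin theorem and H\"older's inequality give, for $2\le k\le q/2$ and $0<l<2k$,
\[
|\Cov(X^l,Y^{2k-l})|\le2s^{\min(l,2k-l)/k}(2k)!\,a_k(h)\le2(0.01)^{\min(l,2k-l)}(2k)!\,a_k(h).
\]
Expand $E(X+Y)^{2k}/(2k)!$. The two extreme terms and the covariances contribute at most
\[
\{4(1.01)^{2k}-2\}a_k(h)\le(3/2)^ka_k(h).
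\]
There remain the products $EX^lEY^{2k-l}/\{l!(2k-l)!\}$. They vanish for $l=1$ and $l=2k-1$. Omitting the argument $h$, the product for $l=2i$ is at most $a_ia_{k-i}$. For $l=2i+1$ with $1\le i\le k-2$, Cauchy's inequality bounds it by
\[
\tfrac43(a_ia_{i+1}a_{k-i-1}a_{k-i})^{1/2}\le\tfrac23(a_ia_{k-i}+a_{i+1}a_{k-i-1}).
\]
Consequently
\begin{equation}\label{mom}
a_k(h+1)\le(3/4)^ka_k(h)+3\cdot2^{-k}\sum_{i=1}^{k-1}a_i(h)a_{k-i}(h).
\end{equation}

\emph{Step 3: solving the recursion.} Define $b_0=4L^3\ge144$ and
\[
b_{h+1}=\max\{144,\ 3b_h/4,\ b_h^{1-1/q}\}.
\]
We claim that $a_k(h)\le b_h^{k-1}/k!$ for $1\le k\le q/2$. This is clear for $k=1$. For $h=0$ it follows from $U_l^2\le b_0$ and $EU_l^2\le1$. If it holds at level $h$, then \eqref{mom} gives
\[
k!\,a_k(h+1)\le\tfrac34(3b_h/4)^{k-1}+3b_h^{k-2}\le b_{h+1}^{k-1},
\]
since $12b_h^{k-2}\le b_h^{k-3/2}\le b_h^{(k-1)(1-1/q)}$. This proves the claim.

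Each step either reaches $144$ or lowers $\log b_h$ by at least $\min\{1/4,(\log b_h)/q\}$. Hence $b_h=144$ for all $h\ge h_0:=\lceil4\log b_0\rceil+q^2$. At these levels each group sum has $L^q$ norm at most $12\sqrt{q2^h}$. Moreover $2^{h_0}\le AL^92^{q^2}\le N^{1/10}$.

\emph{Step 4: the maximum.} If $l$ is a multiple of $2^{h_0}$, then $U_1+\cdots+U_l$ is a sum of group sums, with at most one from each level $h\ge h_0$. The maximum of its absolute value over such $l$ has $L^q$ norm at most
\[
\sum_{h=h_0}^{\log_2K}(K2^{-h})^{1/q}\,12\sqrt{q2^h}\le A\sqrt{qK}.
\]
Every partial sum of the $\xi_i'$ is within $4L^22^{h_0}\le\sqrt N$ of one ending at a multiple of $2^{h_0+1}L$. Therefore $W^*=\max_{n\le N}|\sum_{i\le n}\xi_i'|/\sqrt{NM(N)}$ satisfies $\|W^*\|_q\le A_0\sqrt q$ for all even $q\in[4,q_*]$.

For $x\le eA_0\sqrt{q_*}$, apply Markov's inequality with the largest even $q\le x^2/(eA_0)^2$. This gives $P(W^*>x)\le Ae^{-cx^2}$, the case $q<4$ being trivial. By monotonicity, the same bound with a smaller $c$ holds up to $x_*=e^{1+7/\kappa}A_0\sqrt{q_*}$. For $x\ge x_*$, Markov's inequality with $q=q_*$ gives $P(W^*>x)\le e^{-7q_*/\kappa}\le j^{-2}$. Together with \eqref{trunc}, this proves (ii).\qed

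\section{Proof of Lemma \ref{l5}}

Put $\Delta=\beta-\beta_0$ and $u_i=u(x_i^\top\beta)$. Then $l_n(\beta)-l_n(\beta_0)=R_n(\beta)-K_n(\beta)$, where
\[
R_n(\beta)=\sum_{i\le n}w_i\varepsilon_i(u_i-\theta_i),\qquad
K_n(\beta)=\sum_{i\le n}w_i\{b(u_i)-b(\theta_i)-\dot b(\theta_i)(u_i-\theta_i)\}.
\]
By (H.1) and (H.2), the eigenvalues of $I_n$ are of order $n$. Uniformly on $\cB$, for large $n$,
\[
K_n(\beta)\asymp n\|\Delta\|^2,\qquad K_n(\beta)=\tfrac12\Delta^\top I_n\Delta+O(n\|\Delta\|^3).
\]
The Hessian of $R_n$ is $\sum_{i\le n}w_i\varepsilon_i\ddot u(x_i^\top\beta)x_ix_i^\top$. By Lemma \ref{l4}(i), it is a.s. $o(n)$ at every point of a countable dense subset of $\cB$. Its Lipschitz constant is at most $A\sum_{i\le n}|\varepsilon_i|$, which is a.s. $O(n)$ by the same lemma applied to $|\varepsilon_i|-E|\varepsilon_i|$. So the Hessian is $o(n)$ uniformly, and $R_n(\beta)=S_n^\top\Delta+o(n)\|\Delta\|^2$. Almost surely, for large $n$ and all $\beta\in\cB$,
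\begin{equation}\label{sand}
S_n^\top\Delta-An\|\Delta\|^2\le l_n(\beta)-l_n(\beta_0)\le S_n^\top\Delta-cn\|\Delta\|^2 .
\end{equation}
The constants come from $K_n$ and do not depend on the joint law. Also $S_n=o(n)$ a.s.

Let $\alpha$ be correct. The maximum of the middle term over this model is nonnegative, which gives the upper bound in \eqref{est}. The vector $\Delta=S_{n,\alpha}/(2An)$, completed by zeros, is feasible for large $n$. So the maximum is at least $\|S_{n,\alpha}\|^2/(4An)$. It is at most $\|S_{n,\alpha}\|\,\|\hat\beta(\alpha)-\beta_0\|$, which gives the lower bound.

Both $\hat\beta(\alpha)-\beta_0$ and $I_{n,\alpha}^{-1}S_{n,\alpha}$ are $O(\|S_n\|/n)=o(1)$. In this range, $l_n(\beta)-l_n(\beta_0)$ differs from $S_n^\top\Delta-\frac12\Delta^\top I_n\Delta$ by $o(\|S_n\|^2/n)$. This proves \eqref{wilks}.

In a wrong model $\|\Delta\|\ge\min_{j\in\alpha_0}|\beta_{0j}|$, and \eqref{sand} gives the last assertion.\qed

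\section{Proof of Lemmas \ref{l6} and \ref{l7}}

\begin{proof}[Proof of Lemma \ref{l6}]
We first construct a Gaussian sequence $\{Z_i^0\}$ with standard normal marginals, invertible covariance matrices and $\rho(k)\le r(k)$, such that
\begin{equation}\label{G}
\Big(\sum_{i\le n}a_i\Big)^2\le\frac{An}{M(n)}\Var\sum_{i\le n}a_iZ_i^0\qquad\text{for all }n\text{ and all real }a_i .
\end{equation}
If $\kappa>1/2$, Lemma \ref{l3}, (F4) and Theorem \ref{t1} provide a stationary sequence with these properties.

In general, fix $N$ and choose centered variables in \eqref{M} with $\sum_{i\le N}\Var\xi_i=1$ and $\Var\sum_{i\le N}\xi_i\ge M(N)/2$. Take $f$ from (F2). Applying \eqref{M} to $\xi_j\cos j\theta$ and to $\xi_j\sin j\theta$ shows that $f\le M(N)$. Bernstein's inequality gives $|f'|\le NM(N)$, so $f\ge M(N)/4$ for $|\theta|\le1/(4N)$. Convolve $f$ with the probability density proportional to $(1+N^2\theta^2)^{-1}$. By (F3), the result is an even $f_N\in\cF(r)$ with
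\[
\int f_N=1,\qquad f_N(\theta)\ge cM(N)/(1+N^2\theta^2).
\]
On each block $2^l\le i<2^{l+1}$, let $Z_i^0$ be stationary Gaussian with spectral density $f_{2^l}$, and let the blocks be independent. By (F1), $\rho(k)\le r(k)$. Apply (F4) in each block and Cauchy's inequality across the blocks. This proves \eqref{G}, because $\sum_{2^l\le n}2^l/M(2^l)\le An/M(n)$ by \eqref{reg}.

Now fix $m\ge1$ and put
\[
Z_i=\frac{Z_i^0+\cdots+Z_{i+m-1}^0}{\sqrt{mM(m)}}+\zeta_i .
\]
The first term has variance at most one. The $\zeta_i$ are centered normal variables, independent of each other and of $\{Z_i^0\}$, chosen so that $\Var Z_i=1$. By (F1), this sequence satisfies \eqref{class}. It is stationary if $\{Z_i^0\}$ is. Its covariance matrices are invertible, because convolution is injective on finite sequences. For $n\ge m$, \eqref{G} gives
\[
J_n=\sup_{a\ne0}\frac{(\sum a_i)^2}{\Var\sum a_iZ_i}\le\frac{M(m)}m\cdot\frac{2An}{M(n)} .
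\]
By \eqref{reg}, $M(m)/m\to0$, so it suffices to take $m$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l7}]
\emph{Step 1: the effect of a shift.} Take $\{Z_i\}$ from Lemma \ref{l6}, and let $P_t$ be the law of $\{Z_i+t\}$ on sequence space. On that space define the responses by applying \eqref{copula} to the coordinates, with
\[
\sigma_i=\operatorname{sign}(v_{n_j}^\top x_i)\qquad\text{for }n_{j-1}<i\le n_j,
\]
where $\sigma_1=1$ and $\operatorname{sign}0=1$. Their law $P$ under $P_0$ belongs to $\cP(r)$. The centering constants in $\varepsilon_i$ and $S_n$ are kept fixed as $t$ varies.

Let $Z,Z'$ be independent standard normal variables. Since $\|e^{tZ-t^2/2}-1-tZ\|_2=O(t^2)$ as $t\to0$, we have, uniformly in $i$,
\[
E_t\varepsilon_i=\sigma_i\tau_it+O(t^2),\qquad \tau_i=E[ZQ_i(Z)]=\tfrac12E\big[|Z-Z'|\,|Q_i(Z)-Q_i(Z')|\big].
\]
The last equality holds because $Q_i$ is nondecreasing. By Remark \ref{rem1} and the Paley--Zygmund inequality, $|Q_i(Z)-Q_i(Z')|\ge c$ with probability at least $c$. The event $|Z-Z'|\le c/2$ has probability at most $c/2$. Hence the $\tau_i$ are bounded away from zero, and they are clearly bounded above.

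By (H.1), $\sum_{i\le n}w_i|v_n^\top x_i|\ge cn$ for large $n$. Therefore, for large $j$ and small $t>0$,
\[
E_t\,v_{n_j}^\top S_{n_j}\ge n_jt\,(c-A/D-At),\qquad\|E_tS_{n_j}\|\le An_jt,
\]
with constants independent of $D$ and $\delta$. Choose $D$ with $A/D\le c/2$, and take $c_1=c/4$ and $A_1=2A$.

Under $P_t$ with $|t|\le1$, the responses still satisfy \eqref{class}. Their variances are bounded, by Cauchy's inequality and the fourth moment bound. Lemma \ref{l4}(i) and Chebyshev's inequality give, for large $j$,
\[
P_{t_j}(G_j)\ge1-A_\delta M(n_j)/(n_jt_j^2).
\]

\emph{Step 2: change of measure.} It remains to prove that $P_0(G_j\text{ infinitely often})\ge\liminf_jP_{t_j}(G_j)$. Suppose not. Then there are $\eta>0$ and a large $j_0$ such that $T=\inf\{j\ge j_0:G_j\text{ occurs}\}$ satisfies
\[
P_{t_j}(G_j)\ge P_0(T<\infty)+2\eta\qquad\text{for all }j\ge j_0 .
\]
On the first $n$ coordinates, the total variation distance between $P_t$ and $P_0$ is at most $|t|\sqrt{J_n}$. The likelihood ratio has second moment $\exp(t^2J_n)$ under $P_0$.

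Put $\chi_j=1+\delta n_jt_j^2/M(n_j)$. For $j-d\ge j_0$, Lemma \ref{l6} and \eqref{reg} give $t_j^2J_{n_{j-d}}\le AD^{-(1-\gamma_*)d}\chi_j$. This is at most $\eta^2$ for $d=d_j:=\lceil K\chi_j\rceil$, if the constant $K$ is large. Thus
\[
P_{t_j}(T\le j-d_j)\le P_0(T<\infty)+\eta,
\]
which is trivially true also when $j-d_j<j_0$. So the event $H_j=\{j-d_j<T\le j\}$ has $P_{t_j}(H_j)\ge\eta$. It depends on the first $n_j$ coordinates, and Cauchy's inequality gives $P_0(H_j)\ge\eta^2e^{-\chi_j}$.

On $H_j$ we have $d_j\ge j-T+1\ge1$. Hence $\sum_jd_j^{-2}1_{H_j}\le\pi^2/6$. Taking expectations under $P_0$ gives $\sum_jd_j^{-2}e^{-\chi_j}<\infty$, and so $\sum_je^{-2\chi_j}<\infty$. This contradicts \eqref{div}.
\end{proof}

\section{Proof of Theorem \ref{t2}}

Apply Lemma \ref{l4}(ii) to each coordinate of $S_n$, with $x^2=(2/c)\log j$. The Borel--Cantelli lemma and \eqref{reg} give $\|S_n\|^2=O(nM(n)\log\log n)$ a.s. Both assertions now follow from Lemma \ref{l5}.\qed

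\section{Proof of Theorem \ref{t3}}

(i) In Lemma \ref{l7}, let $v_n$ be a fixed coordinate vector with index in $\alpha$. For $j\ge2$ take $t_j^2=M(n_j)\log j/(2\delta n_j)$. Then $t_j\to0$ by \eqref{reg}, condition \eqref{div} holds, and $M(n_j)/(n_jt_j^2)\to0$. So almost surely $\|S_{n_j,\alpha}\|\ge c_1n_jt_j$ infinitely often. Since $\log\log n_j\sim\log j$, \eqref{est} shows that the upper limit is at least $c\,c_1/\sqrt{2\delta}$. This exceeds $B$ for small $\delta$.

(ii) Take $\{Z_i\}$ from Lemma \ref{l6}, and let $\beta_{01}$ be standard normal and independent of it. Put $k_j=2^{j^2}$, and let $\mathcal G_j$ be generated by $\beta_{01}+Z_i$, $i\le k_j$. In both models $T_{k_j}$ is $\mathcal G_j$-measurable.

Given $\mathcal G_j$, the variable $\beta_{01}$ is normal with some mean $m_j$ and with variance $V_j=(1+J_{k_j})^{-1}$. Cauchy's inequality and Lemma \ref{l4}(i) give $n^2\le J_n\,\mathbf 1^\top\Sigma_n\mathbf 1\le AJ_nnM(n)$. Thus $J_n\asymp n/M(n)$, and \eqref{reg} yields
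\[
V_{j+1}/V_j\to0,\qquad V_j\ge(1+o(1))M(k_j)/(\delta k_j).
\]
Given $\mathcal G_j$, the variable $m_{j+1}$ is normal with variance $V_j-V_{j+1}$, which is at least $V_j/2$ for large $j$. Hence, with $Z$ standard normal,
\[
P\big(|m_{j+1}-T_{k_j}|^2>\tfrac12V_j\log j\ \big|\ \mathcal G_j\big)\ge P(Z^2>\log j).
\]
The right side is not summable. By L\'evy's conditional Borel--Cantelli lemma, these events occur infinitely often a.s. By the ordinary Borel--Cantelli lemma, $|m_{j+1}-\beta_{01}|^2\le4V_{j+1}\log j=o(V_j\log j)$ for large $j$. Therefore
\[
\limsup_j\frac{|T_{k_j}-\beta_{01}|^2}{V_j\log j}\ge\frac12\qquad a.s.
\]
As $\log\log k_j\sim2\log j$, the upper limit in the theorem is at least $1/(2\sqrt\delta)$. Choose $\delta\le1/(4B^2)$ and apply Fubini's theorem.\qed

\section{Proof of Theorem \ref{t4}}

Since $C_n=o(n)$, Lemma \ref{l5} shows that almost surely no wrong model is selected for large $n$.

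\emph{Sufficiency.} Fix $\epsilon>0$. By Lemma \ref{l4}(ii) and \eqref{reg},
\[
P\Big(\max_{n\le2^{j+1}}\|S_n\|^2>\epsilon\,2^jC_{2^j}\Big)\le A\exp\{-c\,\epsilon\,C_{2^j}/M(2^j)\}+Aj^{-2}.
\]
By \eqref{test} this is summable. Since $C_n$ is nondecreasing, $\|S_n\|^2/n=o(C_n)$ a.s. By \eqref{wilks}, each correct $\alpha\ne\alpha_0$ increases the maximized log-likelihood by $o(C_n)$, while it increases the penalty term by at least $C_n$. So $\hat\alpha_n=\alpha_0$ for large $n$.

\emph{Necessity.} Let $\alpha$ be obtained by adding one index to $\alpha_0$. Let $v_n$ be a unit vector supported on $\alpha$ such that $I_nv_n$ vanishes on $\alpha_0$. By \eqref{wilks} and orthogonal decomposition with respect to $I_n$,
\begin{equation}\label{gain}
l_n(\hat\beta(\alpha))-l_n(\hat\beta(\alpha_0))=\frac{(v_n^\top S_n)^2}{2v_n^\top I_nv_n}+o(\|S_n\|^2/n)\qquad a.s.
\end{equation}
Apply Lemma \ref{l7} to these $v_n$. There is $c_2>0$, independent of $\delta$ and of $\{t_j\}$, such that almost surely, for large $j$, the event $G_j$ makes \eqref{gain} at least $c_2n_jt_j^2$ at $n=n_j$.

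Suppose that \eqref{test} fails. For $n_j\le2^i<n_{j+1}$, monotonicity and \eqref{reg} give $C_{2^i}/M(2^i)\ge cC_{n_j}/M(n_j)$. Hence $\sum_j\exp\{-\epsilon'C_{n_j}/M(n_j)\}=\infty$ for some $\epsilon'>0$. Take the law $P$ of Lemma \ref{l7} with $\delta=c_2\epsilon'/4$. For $K>0$, define $t_j>0$ by
\[
n_jt_j^2=2C_{n_j}/c_2+KM(n_j).
\]
Then $t_j\to0$ and \eqref{div} holds. With probability at least $1-A_\delta/K$, the difference \eqref{gain} is therefore at least $2C_n$ infinitely often. The law $P$ does not depend on $K$, so this probability is one. At each such $n$ the model $\alpha$ is preferred to $\alpha_0$. Since wrong models are eventually excluded, $\hat\alpha_n\supsetneq\alpha_0$ infinitely often. This argument did not use (H.4).\qed

\section{Proof of Corollary \ref{cor}}

(i) Let $r(k)=\min\{1,a/\log(k+1)\}$. Theorem \ref{t1} gives $M(n)\asymp(\log n)^{2a/\pi}$ for $n\ge2$. For BIC, $C_{2^j}/M(2^j)\asymp j^{1-2a/\pi}$, so \eqref{test} holds exactly when $a<\pi/2$. A law with $\limsup_k\rho(k)\log k<a$ belongs to $\cP(r)$, and every law in $\cP(r)$ has $\limsup_k\rho(k)\log k\le a$. Both claims follow from Theorem \ref{t4}.

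(ii) If $\sum_kr(k)/k<\infty$, monotonicity gives $r(k)=O(1/\log k)$, and $M$ is bounded by Theorem \ref{t1}. Then $C_n/\log\log n\to\infty$ implies \eqref{test}. If the sum diverges, then $M(n)\to\infty$. The penalty $C_n=\sqrt{M(n)}\log\log(n+2)$ has $C_n/\log\log n\to\infty$. It violates \eqref{test}, because $C_{2^j}/M(2^j)=o(\log j)$.\qed

\section{Proof of Theorem \ref{t5}}

Put $\gamma_\infty=\gamma(r_\infty)$. By Theorem \ref{t1}, $cn^{\gamma_\infty}\le M(n)\le n^{\gamma_\infty+o(1)}$. Lemma \ref{l4}(i) then gives $\|S_n\|^2/n\le n^{\gamma_\infty+o(1)}$ a.s. Since $(1-\gamma_\infty)/2=(\arccos r_\infty)/\pi$, the bound on the exponent follows from \eqref{est}. Theorem \ref{t3}(i) provides a law for which equality holds.

If $\lambda>\gamma_\infty$, then $\|S_n\|^2/n=o(n^\lambda)$ a.s., and Lemma \ref{l5} gives strong consistency as in the proof of Theorem \ref{t4}. If $\lambda\le\gamma_\infty$, then $C_n/M(n)$ is bounded. So \eqref{test} fails, and the last assertion of Theorem \ref{t4} applies. Finally, $\lambda>\gamma_\infty$ is equivalent to $r_\infty<\sin(\pi\lambda/2)$.\qed

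\end{document}
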